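# A Honeycomb Theorem for the Euclidean Clique Partition Problem with Minimum Clique Size Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in the plane, we consider their partitions into cliques of at least $S$ points, where a clique costs the sum of its pairwise Euclidean distances. We determine the sharp constant for the continuous form of this problem. If a convex polygon with at most six sides is covered by measurable sets of area at least $v$, the cost per unit area is at least that of the regular hexagon of area $v$. The sets need not be convex or connected. The proof integrates a family of covering inequalities over discs that are deformed to follow each cluster. As a consequence, for independent uniform points in the unit square with $S\to\infty$ and $S/n\to0$, the optimal value is asymptotic to $0.2563\ldots\cdot S^{3/2}n^{1/2}$.

*Key words:* clique partition; min-sum clustering; honeycomb; mean distance; microaggregation

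## 1 Introduction

Given points $x_1,\dots,x_n\in\mathbb R^2$ and an integer $S\le n$, the Euclidean Clique Partition Problem with Minimum clique size requirement (CPPMIN) asks for

$$\mathrm{OPT}=\min_\Pi\sum_{C\in\Pi}\ \sum_{\{i,j\}\subseteq C}|x_i-x_j|,$$

where $\Pi$ ranges over the partitions whose classes have at least $S$ elements.

Ji and Mitchell [11] introduced pigeon and flower inequalities for CPPMIN and used them in a branch-and-cut algorithm. Their first test family consists of uniform random points in the unit square, and their lower bounds are computed one instance at a time. We determine the asymptotic optimal value of this family, with unrounded distances, when the cliques are large and numerous.

Let $\mu$ be the mean distance between two random points of a regular hexagon of unit area. Its value is $\mu=0.51261\ldots$, see Bäsel [3]. Let $\Omega$ be a convex polygon with at most six sides, covered by measurable sets $C_1,\dots,C_N$ of area at least $v$. We prove in Theorem 14 that

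$$\sum_i\int_{C_i}\int_{C_i}|x-z|\,dx\,dz\ \ge\ \mu\,v^{3/2}\,|\Omega|. \tag{1}$$

The honeycomb attains this bound asymptotically as $v\to0$. Theorem 15 deduces that $\mathrm{OPT}/(S^{3/2}n^{1/2})\to\mu/2$ for uniform points in the unit square, provided $S\to\infty$ and $S/n\to0$.

Bounding each set separately gives only the constant $0.51082\ldots$ of the disc. The remaining gap comes from the way the sets fit together. L. Fejes Tóth [9] proved that hexagons are optimal when each point pays a function of its distance to a cluster center. His theorem also treats squared pairwise distances, which reduce to distances from the centroid. Ordinary distances admit no such reduction.

Hales [10] proved the honeycomb theorem for perimeter. Bucur and Fragalà [6] treated Cheeger clusters, and a recent preprint of Zhang [15] treats minimax spectral partitions. Less is known for pairwise interactions. Cesaroni, Fragalà and Novaga [7] expect hexagons to be optimal for nonlocal perimeters, and give a partial result for lattice tilings by convex polygons. Even the problem for a single polygon is difficult. Bonacini, Cristoferi and Topaloglu [5] solved it for triangles and quadrilaterals. Bogosel, Bucur and Fragalà [4] showed that with more sides the answer depends on the kernel. To our knowledge, (1) was not known even for convex sets.

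We use the polygon construction of L. Fejes Tóth [9] and the cutting of noncrossing sets of Bambah and Rogers [2], see also G. Fejes Tóth [8]. We put a price on area, charge for the number of sides, and integrate over the prices. Such an integration also appears in [15]. The new step is to deform the convex set that represents a cluster by the cluster's own potential. The resulting gain pays for the part of the energy that cannot be written in terms of a center.

### 1.1 Notations and Definitions

A **cluster** is an integrable function $\nu:\mathbb R^2\to[0,1]$, and its **mass** is $\int\nu$. We identify sets with their indicator functions. Define

$$u_\nu(x)=\int|x-z|\nu(z)\,dz,\qquad E(\nu)=\int u_\nu\,\nu,\qquad I(\nu)=\int|x|^2\nu .$$

For a signed function or measure $f$ of total mass zero, let $D(f)=-E(f)$. Clusters of equal mass satisfy

$$E(\nu')=E(\nu)+2\int u_\nu(\nu'-\nu)-D(\nu'-\nu). \tag{2}$$

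The **uncovered area** of a family of clusters is $U=\int_\Omega(1-\sum_i\nu_i)_+$. We write $\nu^\sharp$ for the mean of the six rotations of $\nu$ by multiples of $\pi/3$. The disc of radius $r$ about the origin is $B_r$, and $B=B_1$.

**Definition 1** *A cluster $\nu$ of mass $\pi$ is **round** if, with the origin at its centroid, $B_\rho\le\nu\le B_R$ for some $1\le R\le1.19$ and $\rho=R-0.27$.*

Along with polar coordinates $(r,\theta)$ we use $y=r^2/2$, so the area element is $dy\,d\theta$. The norm $\|\cdot\|$ is that of $L^2(d\theta)$. We fix

$$b=2.1,\qquad \alpha_0=\pi/6 .$$

Let $H$ be a regular hexagon of area $\pi$ centered at the origin. Its inradius is $h=0.95231\ldots$ and its circumradius is $1.09963\ldots$. These correspond to $y_0=0.4534\ldots$ and $y_1=0.6045\ldots$.

A **level** is a number $y\in(y_0,y_1)$. It determines $s,q,p,\lambda$ by

$$s=\sqrt{2y}=h\sec(q\alpha_0),\qquad p=1-q,\qquad \lambda=\sqrt3\tan(q\alpha_0),$$

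with $0<q<1$. The disc $B_s$ covers a fraction $\lambda$ of each side of $H$, and

$$|H\cap B_s|=\lambda\pi+2\pi py,\qquad 0.248\,q\le dy/dq\le0.366. \tag{3}$$

Finally, $q(\theta)\alpha_0$ is the angle from the direction $\theta$ to the nearest side midpoint of $H$.

## 2 Energy Theory

### 2.1 Known Results

We collect three classical results.

**Theorem 2** *([14]) $D(f)\ge0$ for every compactly supported signed measure of total mass zero. In particular, $D$ satisfies the Cauchy–Schwarz inequality.*

**Theorem 3** *(Riesz, see [12] and [1]) A disc minimizes $E$ among clusters of given mass. On a circle, let $L$ be a nondecreasing function of distance. Among $[0,1]$-valued functions $f,f'$ with given integrals, $\iint L ff'$ is minimized by concentric arcs.*

**Theorem 4** *([9], see also [13], Chapter 3) Let $\Omega$ be a convex polygon with at most six sides. Disjoint convex bodies in $\Omega$ can be enclosed in convex polygons in $\Omega$ that have disjoint interiors and at most six sides on average.*

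We also use some standard integrals. First, $E(B)=128\pi/45$, $u_B(1)=32/9$ and $u_B'(1)=8/3$. The mean distance between points on concentric circles of radii $r$ and $s$ is

$$\max(r,s)\left(1+\frac{t^2}4+\frac{t^4}{64}+\frac{t^6}{256}+\cdots\right),\qquad t=\frac{\min(r,s)}{\max(r,s)}, \tag{4}$$

where all coefficients are positive. Integrating (4), and using $u_B'(r)=r\,u_B'(1/r)$, gives

$$u_B'(r)\ge\frac{8r}3\quad(r\le1),\qquad u_B'(r)\ge\pi\left(1-\frac1{8r^2}-\frac{0.0262}{r^4}\right)\quad(r\ge1). \tag{5}$$

### 2.2 Potentials with Sixfold Symmetry

Let $L(x,z)$ be the mean distance from $x$ to the six rotations of $z$.

**Lemma 5**

*(i) For fixed radii, $L$ is nondecreasing in the angle between $x$ and $z$ on $[0,\pi/6]$.*

*(ii) If a round set $T$ satisfies $T=T^\sharp$, then $\partial_ru_T\ge br$ for $\rho\le r\le R$.*

*(iii) $\partial_ru_H\ge2.42r$ on $[0.73,1.1]$, and $\partial_ru_H\ge2.3r$ on $[1.1,1.19]$.*

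*(iv) Along a side of $H$, we have $d(2u_H)/dy=2b+g(y)$ with $0\le g\le1.06$.*

**PROOF.** (i) We have $\sqrt X=\pi^{-1}\int_0^\infty(1-t/(X+t))t^{-1/2}dt$. As a function of the angle, $1/(|x-z|^2+t)$ is a positive multiple of a Poisson kernel $P_\varrho(\theta)$. Its sixfold mean is the same multiple of $P_{\varrho^6}(6\theta)$, which decreases on $[0,\pi/6]$.

(ii) Let $|x|=r$ and $|z|=s$, with angle $\theta$ between them. Write

$$\partial_r|x-z|=\frac{r-s\cos\theta}{|x-z|}=|\sin(\theta/2)|+j(r,s,\theta).$$

The remainder $j$ has the sign of $r-s$. When the ratio of the smaller radius to the larger is at least $0.73$, differentiating (4) gives $\int|j|\,d\theta\le1.53$. The sixfold mean of $|\sin(\theta/2)|$ lies in $[0.622,0.644]$. Integrating against $T-B$, we get

$$\partial_ru_T\ge u_B'(r)-0.022\,|T\setminus B|-1.53\int_Js\,ds, \tag{6}$$

where $J=([\rho,1]\cap[0,r])\cup([1,R]\cap[r,\infty))$.

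Here $|T\setminus B|\le0.9$, and $J$ has length at most $0.27-|r-1|$. So the loss in (6) is at most $0.02+1.83(0.27-|r-1|)$. With (5), the resulting lower bound is concave on each side of $r=1$. It exceeds $br$ at $r=0.73$, $1$ and $1.19$.

(iii) We have $|H\setminus B|<0.117$. Also $0\le\partial_rL\le1$, since $L$ is convex, even and 1-Lipschitz in $x$. Thus $\partial_ru_H\ge u_B'-0.117$, which suffices for $r\le1$.

For $r\ge1$, use (6) with the radii $h$ and $1.1$. The loss is at most $0.074+1.683(1.1-r)_+$. By concavity it suffices to check $r=1$, $1.1$ and $1.19$. The lower bounds there exceed $2.424$, $2.686$ and $2.748$.

(iv) Use coordinates in which $H=\{|X|\le a(Y),\ 0\le Y\le2h\}$. At the boundary point $(t,0)$ we have $dy=t\,dt$ and

$$\frac{\partial_tu_H}{t}=\int_0^{2h}\frac{4a\,dY}{\sqrt{(a+t)^2+Y^2}+\sqrt{(a-t)^2+Y^2}} .$$

The integrand lies between $2a/\sqrt{a^2+t^2+Y^2}$ and $2a/\sqrt{a^2+Y^2}$.

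Rescale to side length 1, so that $t\le1/2$. On the near half of $H$, the first expression is at least $\sqrt2$. On the far half it is at least $2a/\sqrt{3.5}$. Its integral is therefore at least $1.919$. The integral of the second expression is

$$\sqrt3\int_0^{1/2}\frac{(1+2w)\,dw}{\sqrt{4w^2+w+1/4}}+\sqrt3\int_{1/2}^1\frac{(3-2w)\,dw}{\sqrt{4w^2-3w+9/4}}<1.514+0.877 .$$

Multiplying by the side length gives $2.1\le\partial_tu_H/t\le2.63$. ∎

### 2.3 Reduction to Round Clusters

**Lemma 6** *Any finite family of clusters of mass $\pi$ can be replaced by equally many round clusters without increasing $\sum_iE(\nu_i)+0.8\,U$.*

**PROOF.** We replace the clusters one at a time by a minimizer of this expression, keeping the others fixed.

(i) A minimizer exists. Along a minimizing sequence $E$ is bounded, so the first moments about suitable points are bounded. If these points escape to infinity, the mass in $\Omega$ tends to zero, and any unit disc is a minimizer by Theorem 3. Otherwise a subsequence is tight, and both terms are weakly lower semicontinuous.

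Let $\nu$ be a minimizer, with centroid $0$ and potential $u$. Comparison with a disc gives $E(\nu)\le E(B)+0.8\pi$. Let $t$ be the minimum of $u$ on the support of $1-\nu$. Moving a small amount of mass increases $U$ by at most that amount. Hence

$$u\le t+0.4\quad\text{on the support of }\nu .$$

In particular the support is bounded. Let $R\ge1$ be its largest distance from $0$. Let $r\le1$ be the largest radius with $\nu=1$ on $B_r$.

(ii) Let $x_0$ minimize the convex function $u$, and let $K=\{u<t\}$. Since $\nu=1$ on $K$, the divergence theorem gives

$$\pi t-E(\nu)\le\int_K(t-u)=\frac12\int_K(x-x_0)\cdot\nabla u\le\frac12\int\nu\,(x-x_0)\cdot\nabla u=\frac{E(\nu)}4 .$$

Thus $t\le41/9$. Since $u(x)\ge\pi|x|$, we get $R<1.58$.

(iii) For $0<e<1$, the ellipse $\{|z|-ez_1\le l\}$ has area $\pi l^2(1-e^2)^{-3/2}$. Among clusters of mass $\pi$, the integral of $|z|-ez_1$ is smallest on such an ellipse. Apply this to $x-z$, with the first axis along $x$. We obtain

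$$u(x)\ge\pi\left(e|x|+\tfrac23(1-e^2)^{3/4}\right).$$

Next, some point of $\partial B_r$ has $u\ge t$. The part $\nu-B_r$ has centroid $0$ and mass $\pi(1-r^2)$. Its mean squared radius is at most $R^2-(1-r^2)/2$. Using Cauchy–Schwarz on this part, and $e=0.83$ above, we get

$$\pi(0.83R+0.15)\le t\le\Phi(r,R):=\tfrac{32}9r^3+\pi(1-r^2)\sqrt X, \tag{7}$$

where $X=R^2+(3r^2-1)/2$.

(iv) Suppose $r\le1/2$, and put $Y=\sqrt{R^2-1/2}$. Then

$$\Phi/\pi\le Y+r^2(0.566-Y+0.75/Y)\le\max(Y,\ 0.796R+0.142).$$

This contradicts (7) for $1\le R\le1.58$.

For $r\ge1/2$ we have $\partial_R\Phi<0.81\pi$. So a failure of (7) persists when $R$ increases. We exhibit three failures.

(a) Let $0.73\le r\le1$, $R=r+0.27$ and $w=r-0.8$. Here $\sqrt X$ is concave in $r$, and its tangent gives $\sqrt X\le1.267+1.792w$. Expanding,

$$\Phi\le3.254+2.485w-4w^2<3.261+0.83\pi w<\pi(0.83R+0.15).$$

(b) Let $1/2\le r\le0.73$ and $R=1$. We have

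$$\partial_r\Phi=r\left(\frac{32r}3-2\pi\sqrt X+\frac{3\pi(1-r^2)}{2\sqrt X}\right).$$

The first two terms in parentheses total at least $-0.55$, and the third exceeds $1.9$. So (7) fails by (a) at $r=0.73$.

(c) Let $0.92\le r\le1$ and $R=1.19$. The first two terms now have a positive sum. Hence $\Phi\le32/9<\pi(0.83R+0.15)$.

Therefore $r>R-0.27$ and $R<1.19$. ∎

### 2.4 The Asymmetric Part of a Cluster

Let $\nu$ be round, with centroid $0$, and put $f=\nu-\nu^\sharp$. By (2) and symmetry,

$$E(\nu)=E(\nu^\sharp)-D(f). \tag{8}$$

Let $f_m$ be the component of $f$ of angular frequency $m$, and let $D_m=D(f_m)$. Rotation invariance gives $D(f)=\sum_mD_m$. Put $D_*=D(f)-D_2$.

**Lemma 7** *There is a $C^2$ function $\psi=\psi_2+\eta$ on the annulus $\rho\le s\le R$, where $\psi_2$ is its component of frequency 2, with the following properties.*

*(i) $\psi$ has no frequency in $\{0,6,12,\dots\}$, and $\int\psi f=D(f)$.*

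*(ii) On the circle of radius $s$,*

$$|\psi_2|^2\le\frac{8sD_2}{15\pi},\qquad\|\partial_\theta\eta\|^2\le2.058\,sD_*,\qquad|\eta|^2\le\frac{0.8s+0.327}\pi D_* .$$

*(iii) We have*

$$W(\psi):=\frac{\|\psi(\rho)\|^2+\|\psi(R)\|^2}2+\iint|\psi\,\partial_s\psi|\,ds\,d\theta\le1.116D_2+0.59D_* .$$

*(iv) $D(f)\le0.073$. For $s\le1.1$,*

$$|\psi|\le0.138,\qquad|\eta|\le0.073,\qquad|\partial_\theta\psi|\le0.366,\qquad|\partial_\theta^2\psi|\le1.34 .$$

**PROOF.** Let $\varphi=-u_f$, with components $\varphi_m$. It is $C^2$ because the Hessian of $|x|$ is locally integrable. Integrals in $s$ are over $[\rho,R]$.

(a) *Values on circles.* We have

$$2|\sin(\theta/2)|=\frac4\pi-\frac1\pi\sum_{m\ge1}l_m\cos m\theta,\qquad l_m=\frac8{4m^2-1}.$$

So a measure $j(\theta)d\theta$ of frequency $m$ on the circle of radius $s$ has $D=sl_m\|j\|^2$. By Theorem 2,

$$\|\varphi_m(s)\|^2\le sl_mD_m. \tag{9}$$

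(b) *Radial derivatives.* Put

$$k=-\partial_r\partial_s|x-z|=\frac{rs\sin^2\theta}{|x-z|^3}.$$

Substitute $t=\sin(\theta/2)$ and let $e=|r-s|/2.38<0.114$. Then

$$\sqrt{rs}\int k\,d\theta\le2\int_0^1\frac{t^2\,dt}{(t^2+e^2)^{3/2}}\le2\left(\ln\frac2e-0.99\right).$$

The integral of the right side over $s$ is at most $0.54(\ln(4.76/0.135)+0.01)<1.93$. By the Schur test, the kernel $\sqrt{rs}\,k$ has norm at most $1.93$ on $L^2(ds\,d\theta)$.

Now apply Cauchy–Schwarz to $f_m$ and the measure $-\partial_sj\,ds\,d\theta$, for test functions $j$ on the annulus. This gives the first of the inequalities

$$\int s\|\partial_s\varphi_m\|^2ds\le1.93D_m,\qquad X:=\int s\|\partial_s\varphi_1-\varphi_1/s\|^2ds\le1.93D_1. \tag{10}$$

The second follows in the same way, since homogeneity gives $(\partial_r-1/r)(\partial_s-1/s)|x-z|=-k$.

(c) *Definition of $\psi$.* Let $r_0=R-0.135\ge0.865$, and set

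$$\psi=\varphi-(s/r_0)\varphi_1(r_0,\theta).$$

We have subtracted a linear function. Since $f$ has zero first moments, (i) holds.

Put $\chi=\partial_s\varphi_1-\varphi_1/s$. Then $\psi_1(s)=s\int_{r_0}^s\chi(t)\,dt/t$. Cauchy–Schwarz gives

$$\|\psi_1(s)\|^2\le\tfrac12|s^2/r_0^2-1|\,X_\pm\le0.169X_\pm,$$

where $X_\pm$ is the part of $X$ on the relevant side of $r_0$. Consequently,

$$\|\psi_1\|^2\le0.327D_1,\qquad\int\|\psi_1\|^2\frac{ds}s\le0.013X,\qquad\int s\|\partial_s\psi_1\|^2ds\le1.25X. \tag{11}$$

The last bound uses $\partial_s\psi_1=\chi+\psi_1/s$.

A single frequency satisfies $|\psi_m|^2\le\|\psi_m\|^2/\pi$. Also $m^2l_m\le72/35$ for $m\ge3$, and $\sum_{m\ge3}l_m=0.8$. Thus (9) and (11) give (ii).

For (iii), use $|\psi\,\partial_s\psi|\le2.5\psi^2/s+0.1s(\partial_s\psi)^2$. A frequency $m\ge2$ then contributes at most $(1.73l_m+0.193)D_m$. Frequency 1 contributes at most $(0.0845+0.0325+0.125)X\le0.47D_1$.

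(d) *Absolute bounds.* On each circle, $f$ is an orthogonal projection of $\nu-1/2$. So the numbers $F_m=\int s^3\|f_m\|^2ds$ satisfy

$$\sum_mF_m\le\frac\pi2\int s^3ds\le0.5062 .$$

From $D_m=\int\psi_mf_m$ we get $D_m^2\le F_m\int\|\psi_m\|^2ds/s$. Hence $D_1\le0.0251F_1$, and $D_m\le0.27l_mF_m$ for $m\ge2$. This gives $D(f)\le0.073$.

For $s\le1.1$ it also gives $|\psi_1|^2\le0.00262F_1$, and $|\psi_m|^2\le0.0946\,l_m^2F_m$ for $m\ge2$. The bounds on $\psi$, $\eta$ and $\partial_\theta\psi$ follow from Cauchy–Schwarz and

$$\sum_{m\ge2}l_m^2<0.368,\qquad\sum_{m\ge3}l_m^2<0.083,\qquad\sum_{m\ge2}m^2l_m^2=\pi^2-\frac{64}9<2.759 .$$

On $[0,\pi]$, the function $\partial_\theta|x-z|$ rises from $0$ to $\min(r,s)$ and falls back to $0$. Since $|f|\le1$, we get $|\partial_\theta^2\varphi|\le4\int s^2ds<1.21$. By (9) and $D_1\le0.0128$, the subtracted linear function has amplitude less than $0.13$. This completes (iv). ∎

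## 3 Covering Inequalities

Fix a level $y$. For $0\le\alpha<\pi/2$, let

$$A(\alpha)=\arctan(\lambda\tan\alpha).$$

This function is convex, and $A(\alpha_0)=q\alpha_0$. Put

$$a=A'(\alpha_0),\qquad c=\tfrac12A''(\alpha_0),\qquad\omega(\alpha)=A(\alpha)-q\alpha_0-a(\alpha-\alpha_0)\ge0,$$

and $\omega_0=\omega(0)=(a-q)\alpha_0$. The **value** of a convex body $K$ is

$$V_y(K)=\sup_P\big\{|K\cap P|-\lambda|P|+2y\omega_0(6-k)\big\},$$

where $P$ ranges over convex polygons and $k$ is the number of sides of $P$. Small triangles show that $V_y\ge0$.

### 3.1 The Basic Inequality

Call a family of smooth convex bodies **noncrossing** if, after any sufficiently small translations, transversal pairs of boundaries meet in at most two points. Every family of discs is noncrossing.

**Lemma 8** *Let $\Omega$ be a convex polygon with at most six sides. For any clusters $\nu_i$ and any finite noncrossing family $K_j$,*

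$$(1-\lambda)|\Omega|\le U+\sum_jV_y(K_j)+\sum_i\int_{\mathbb R^2\setminus\bigcup_jK_j}\nu_i. \tag{12}$$

**PROOF.** We first replace the bodies by disjoint convex subsets, losing arbitrarily little of their union. This follows the method of [2]. By small translations, assume that the boundaries are transversal and that no three share a point. Delete any body contained in another.

Choose a nonempty intersection $K_1\cap K_2$ that is minimal under inclusion. The line through the two boundary crossings separates $K_1\setminus K_2$ from $K_2\setminus K_1$. Take a thin generic strip around this line, and keep the part of each body on its own side of the strip. The union loses area only inside the strip.

We check that the new body $K_1'$ has at most two crossings with any other body $K_3$. It suffices that $K_3\setminus K_1'$ is connected. This is clear if $K_3$ misses the removed part.

Otherwise, if the strip is thin enough, $K_3$ meets $K_2$. The set $K_3\cap K_2$ is not a proper subset of $K_1\cap K_2$, by minimality. It is not equal to it, by transversality. So $K_3$ contains a point of $K_2\setminus K_1$. Then $K_3\setminus K_1'$ is the union of two connected sets containing this point: $K_3\setminus K_1$, and the part of $K_3$ in the removed half-plane.

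The same argument applies to $K_2'$. Each step reduces the number of intersecting pairs, so the process ends with disjoint bodies. Apply Theorem 4 to their intersections with $\Omega$. In the limit we get

$$\Big|\Omega\cap\bigcup_jK_j\Big|\le\lambda|\Omega|+\sum_jV_y(K_j).$$

The rest of $\Omega$ has area at most $U$ plus the last sum in (12). ∎

### 3.2 Bounds on the Value

We first record some properties of $A$. Write $\Delta=\alpha-\alpha_0$.

**Lemma 9**

*(i) $q(1.2-0.2q)\le a\le q+0.21q(1-q^2)$ and $c\ge\alpha_0pa(1+a)$. Moreover, $pq\le0.539\sqrt c$ and $a-q\le0.181\sqrt c$.*

*(ii) $\omega\ge c\Delta^2$ for $\Delta\ge0$, and $\omega\ge c\Delta^2(1-1.155|\Delta|)$ for $\Delta\le0$. In both cases $\omega\ge\omega_0\Delta^2/\alpha_0^2$.*

*(iii) $(\omega'\sin2\alpha)^2\le4.08\,\alpha\,\omega$.*

**PROOF.** Differentiation gives

$$A'=\frac{\sin2A}{\sin2\alpha},\qquad A''=\frac{2A'(\cos2A-\cos2\alpha)}{\sin2\alpha}=\frac{\lambda(1-\lambda^2)\sin2\alpha}{(1-(1-\lambda^2)\sin^2\alpha)^2}. \tag{13}$$

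In particular, $A''$ increases on $[0,\pi/4]$.

(i) We have $a=\sin(\pi q/3)/\sin(\pi/3)$. The ratio $a/q$ decreases from $1.209\ldots$ to $1$. It is concave in $q$ and convex in $q^2$, which gives the bounds on $a$. For the bound on $c$, write the difference of cosines in (13) as an integral of the concave function $\sin$, and use the trapezoid bound.

It follows that $\alpha_0p^2q^2/c\le(q/a)\,pq/(1+q)$. For $q\le0.6$ we have $a/q\ge1.13$ and $pq/(1+q)\le0.1716$. For $q\ge0.6$ we have $pq/(1+q)\le0.15$. This bounds $pq$. Finally, $\alpha_0(a-q)^2/c\le0.21^2q(1-q^2)<0.017$.

(ii) We use $\omega=\Delta^2\int_0^1(1-t)A''(\alpha_0+t\Delta)\,dt$.

For $x\ge\alpha_0$, (13) gives $A''(x)\ge2c\sin2x/\sin(\pi/3)$. The function $2\int_0^1(1-t)\sin(\pi/3+2t\Delta)\,dt$ is concave for $0\le\Delta\le\pi/3$. Its end values are $\sin(\pi/3)$ and $0.872\ldots>\sin(\pi/3)$. This proves the first bound.

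For $x\le\alpha_0$, the ratio $A''(x)/A''(\alpha_0)$ is smallest as $\lambda\to0$. In that limit it is a multiple of the convex function $\tan x\sec^2x$. So it is at least its tangent $1+2\sqrt3(x-\alpha_0)$, which proves the second bound.

The third bound follows from the first and the fact that $\omega/\Delta^2$ increases on $[0,\alpha_0]$.

(iii) Let $t(x)=\frac12A''(x)\sin^22x=\sin2A\,(\cos2A-\cos2x)$. Then $t(x)\le2A(2x-2A)\le x^2$.

For $x\ge\pi/4$, the maximum over $A$ is a convex function of $-\cos2x\in[0,1]$. Its end values are $1/2$ and $3\sqrt3/4$. Hence

$$t(x)\le0.5+0.8\min(1,\,2x-\pi/2)\le1.02x .$$

Let $M$ be the maximum of $A''$ between $\alpha_0$ and $\alpha$. We claim that $M\sin^22\alpha\le2.04\alpha$. For $\alpha\le\alpha_0$, use $M\le8\alpha_0^2/3$ and $\sin^22\alpha\le2\alpha$. For $\alpha_0\le\alpha\le\pi/4$, the maximum is at $\alpha$. For larger $\alpha$ it is at some $x\in[\pi/4,\alpha]$, where $\sin2x\ge\sin2\alpha$. The claim and $(\omega')^2\le2M\omega$ give (iii). ∎

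**Lemma 10** *For every radius $s'$, we have $V_y(B_{s'})\le p|B_{s'}|+6\omega_0(s'-s)^2$.*

**PROOF.** First let $K$ be any convex body, and let $P$ contain the origin in its interior. The sides of $P$ subtend angles $2\alpha_1,\dots,2\alpha_k$ at the origin, with $\sum\alpha_j=\pi$. Inside each angle, take the **central cone** with the same bisector and half-angle $A(\alpha_j)$.

Suppose the bisector makes an angle $\gamma$ with the normal to the side. The central cone then contains the fraction

$$\frac{\sin2A}{\sin2\alpha}\cdot\frac{\cos2\alpha+\cos2\gamma}{\cos2A+\cos2\gamma}$$

of the triangle on that side. This is largest at $\gamma=0$, where it equals $\lambda$. Thus

$$|K\cap P|-\lambda|P|\le|K\setminus\text{central cones}|. \tag{14}$$

Put $Z=\sum\omega(\alpha_j)$. By the definition and convexity of $\omega$,

$$\sum A(\alpha_j)=q\pi+(6-k)\omega_0+Z,\qquad Z\ge k\,\omega(\pi/k)\ge\omega_0(k-6)^2/k. \tag{15}$$

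For a disc we may assume that the origin is interior to $P$. Indeed, translating the nearest point of $P$ to the origin moves every point of $P$ closer to it, and the boundary case follows by continuity.

Let $y'=s'^2/2$. By (14) and (15), the expression defining $V_y$ is at most

$$2\pi py'+2\omega_0(6y+6y'-yk-36y'/k)\le2\pi py'+12\omega_0(\sqrt{y'}-\sqrt y)^2 .\qquad∎$$

**Lemma 11** *Let $K$ be a convex body with boundary $r^2/2=y+\xi(\theta)$, where $\xi=\beta\cos(2\theta-\theta_0)+\zeta$ and $\beta\ge0$. Suppose that $\zeta$ has no frequency in $\{0,6,12,\dots\}$, that $\|\zeta'\|\le\sigma$, and that $|\zeta|\le\min(0.421\sigma,\,0.035)$. Then*

$$V_y(K)\le2\pi py+\frac{(3.581\beta+2.67\sigma)^2}{8(y-0.035)} .$$

**PROOF.** Suppose first that the origin is not interior to $P$. Then $P$ lies in a half-plane through the origin, so $|K\cap P|\le\pi(y+0.035)$. Convexity of $\lambda(q)$ gives $1-\lambda\le1.21p$, and Lemma 9 gives $\omega_0\le0.22p$. The expression defining $V_y$ is at most

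$$1.21p\,\pi(y+0.035)+1.32py<2\pi py .$$

Now let the origin be interior to $P$. Write $G(\cdot)$ for the integral over the directions of the central cones. By (14) and (15), the expression is at most $2\pi py-2yZ-G(\xi)$. We will show that

$$|G(\xi-\zeta)|\le3.581\beta\sqrt Z,\qquad|G(\zeta)|\le0.07Z+2.67\sigma\sqrt Z. \tag{16}$$

Maximizing over $Z$ then proves the lemma.

Let $\theta_j$ be the bisectors. Integration over the full circle gives $\sum\cos(2\theta_j-\theta_0)\sin2\alpha_j=0$. Hence

$$|G(\xi-\zeta)|\le\beta\sum|\sin2A(\alpha_j)-a\sin2\alpha_j|=\beta\sum|\omega'(\alpha_j)|\sin2\alpha_j\le\beta\sqrt{4.08\pi Z}.$$

This is the first bound in (16). For the second we consider two cases.

(i) *Case I: $k\ne6$, or $k=6$ and $Z\ge0.036c$.*

Lemma 9(ii) gives $\Delta^2(\alpha+2\alpha_0)\le2.7\,\omega/c$. Therefore

$$\sum\alpha_j^3=\sum\Delta_j^2(\alpha_j+2\alpha_0)+(18-2k)\alpha_0^3\le27Z/c .$$

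In the last step we used $Z\ge k\omega(\pi/k)$. For $k=3,4,5,7,8$, this gives $Z/c\ge0.82,\ 0.27,\ 0.054,\ 0.035,\ 0.11$ respectively. For $k\ge9$ the term $(18-2k)\alpha_0^3$ is nonpositive.

Replace each half-angle $A(\alpha_j)$ by $q\alpha_j$. Consider the indicator of the new cones minus $q$. Over side $j$ it has a triangular primitive of amplitude $pq\alpha_j$, which vanishes at both ends. Since $\zeta$ has mean zero, integration by parts bounds its integral over the new cones by

$$\sigma pq\left(\tfrac23\sum\alpha_j^3\right)^{1/2}\le0.539\sqrt{18}\,\sigma\sqrt Z\le2.29\,\sigma\sqrt Z .$$

Next, $A-q\alpha=\omega+(a-q)\Delta$. For $\Delta<0$, Lemma 9(ii) gives $q\alpha-A\le(a-q)|\Delta|\alpha/\alpha_0$ and $\Delta^2\alpha/\alpha_0\le\omega/c$. So for either sign of $\Delta$,

$$|A-q\alpha|\le\omega+(a-q)\sqrt{\frac{\alpha\,\omega}{\alpha_0c}} .$$

The replacement therefore changes the integral by at most

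$$2\max|\zeta|\,\big(Z+0.181\sqrt{6Z}\big)\le0.07Z+0.38\,\sigma\sqrt Z .$$

(ii) *Case II: $k=6$ and $Z<0.036c$.*

Here $\sum\Delta_j=0$, and every $|\Delta_j|<0.2$. The upper bound on $\Delta_j$ follows from Lemma 9(ii). If some $\Delta_j\le-0.2$, that lemma and convexity would give $Z/c\ge0.0307+5(0.04)^2>0.036$. Consequently

$$Q:=\sum\Delta_j^2\le1.301Z/c .$$

Replace $A(\alpha_j)$ by $q\alpha_0+a\Delta_j$. This changes $G(\zeta)$ by at most $0.07Z$.

Write the vertex directions as six equally spaced directions plus shifts $e_j$, with $\sum e_j=0$. Then $\Delta_j=(e_{j+1}-e_j)/2$, and the bisectors shift by $d_j=(e_j+e_{j+1})/2$. The smallest positive Laplacian eigenvalue of the 6-cycle is 1. Hence $\sum e_j^2\le4Q$ and $\sum d_j^2=\sum e_j^2-Q\le3Q$.

Multiply all shifts by $t\in[0,1]$. At $t=0$ the integral of $\zeta$ over the cones vanishes, by the assumption on its frequencies. Let $I_j$ be the central arc of side $j$, and let $J_j$ be the gap at vertex $j$. The derivative of the integral with respect to $t$ is

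$$(1-a)\sum d_j\int_{I_j}\zeta'-a\sum e_j\int_{J_j}\zeta' .$$

The arcs have positive lengths $|I_j|=2(q\alpha_0+at\Delta_j)$ and $|J_j|=2p\alpha_0+(1-a)t(\Delta_{j-1}+\Delta_j)$. Telescoping $e_{j+1}^3-e_j^3$ gives

$$\sum d_j^2\Delta_j=-\tfrac13\sum\Delta_j^3,\qquad\sum e_j^2(\Delta_{j-1}+\Delta_j)=\tfrac43\sum\Delta_j^3 .$$

By Cauchy–Schwarz, the square of the derivative is at most $\sigma^2$ times

$$2\alpha_0\big(3q(1-a)^2+4pa^2\big)Q+t\,a(1-a)\frac{6a-2}3\sum\Delta_j^3 .$$

Lemma 9(i) gives $1-a\le p$ and $q(1-a)/a\le(1-0.6a)/1.2$. So the first term is at most $5\alpha_0pa(1+a)Q\le5cQ$. The second is at most $\frac23pa(1+a)(0.2Q)\le0.26cQ$. Since $5.26\cdot1.301<2.67^2$, we obtain (16). ∎

### 3.3 How to Choose the Convex Bodies

Let $\nu$ be round, with the origin at its centroid. Define the **charge** of a body $K$ by

$$\mathrm{ch}_y(K)=\int_{\mathbb R^2\setminus K}\nu+V_y(K)-(1-\lambda)\pi .$$

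We use two choices of bodies. The first accounts for the symmetric part of $\nu$.

**Lemma 12** *There are discs $K_y$ such that*

$$\int_{y_0}^{y_1}\mathrm{ch}_y(K_y)\,g(y)\,dy\le E(\nu^\sharp)-E(H)-b\big(I(\nu)-I(H)\big).$$

**PROOF.** (i) Let $\tau(y)$ be the mean of $\nu$ on the circle $r^2/2=y$. Define

$$T=\{(y,\theta):q(\theta)>1-\tau(y)\}.$$

Then $I(T)=I(\nu)$. Apply Theorem 3 to each pair of circles, with angles taken modulo $\pi/3$. By Lemma 5(i), we get $E(T)\le E(\nu^\sharp)$.

Let $F(y)=\int_0^y\tau$, let $\bar F$ be its least concave majorant, and put $\bar\tau=\bar F'$. Define $\bar T$ from $\bar\tau$ in the same way. It has the form $\{y<\bar y(q(\theta))\}$ with $\bar y$ nondecreasing, and $B_\rho\subseteq\bar T\subseteq B_R$.

Put $w=2u_T-br^2$. By Lemma 5(i) and (ii), $w(y,q)$ is nonincreasing in $q$, and nondecreasing in $y$ on the annulus. The first property gives

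$$\int w\,(T-\bar T)\ge2\pi\int w(y,1-\bar\tau)(\tau-\bar\tau)\,dy .$$

On each interval where $F<\bar F$, the function $\bar\tau$ is constant. Integration by parts and the second property show that this interval contributes a nonnegative amount. Elsewhere $\tau=\bar\tau$ almost everywhere. By (2),

$$E(\bar T)-bI(\bar T)\le E(T)-bI(T)\le E(\nu^\sharp)-bI(\nu). \tag{17}$$

(ii) At the level with parameter $q$, choose the disc $r^2/2\le\bar y(q)$. For almost every $q$, the point $\bar y(q)$ is the unique maximizer of $\bar F(y)-py$, so $F=\bar F$ there. Hence

$$\int_{K_y}\nu-p|K_y|=|\bar T\cap\{q(\theta)<q\}| .$$

The corresponding area for $H$ is $\lambda\pi$.

Put $f=\bar T-H$. Let $\delta(\theta)$ be the $y$-coordinate of $\partial\bar T$ minus that of $\partial H$. The mean of the two boundary radii is at least $0.841$, and $\omega_0\le0.0424$. By Lemma 10,

$$\mathrm{ch}_y(K_y)\le\int_{\{q(\theta)>q\}}f+0.36\,\delta^2,$$

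where $\delta$ is evaluated at $q(\theta)=q$.

Let $w_H=2u_H-br^2$, and let $w_\partial(\theta)$ be its value on $\partial H$. By Lemma 5(iv), $w_\partial$ is a primitive of $g$ along each side. Integrating the charges and using (3), we get

$$\int\mathrm{ch}_y(K_y)\,g\,dy\le\int w_\partial f+0.023\|\delta\|^2 .$$

By (2) and (17), it remains to show that

$$\int(w_H-w_\partial)f-0.023\|\delta\|^2\ge D(f). \tag{18}$$

(iii) Let $m=\int\delta_+\,d\theta=\int\delta_-\,d\theta$. By Lemma 5(iii), the left side of (18) is at least $\gamma\|\delta_+\|^2+0.297\|\delta_-\|^2$. Here $\gamma=0.297$ if $R\le1.1$, and $\gamma=0.177$ otherwise. The functions $\delta_\pm$ have disjoint supports, so this is at least

$$\frac{(\sqrt\gamma+\sqrt{0.297})^2}{2\pi}m^2\ge\begin{cases}0.189\,m^2&R\le1.1,\\0.148\,m^2&R>1.1.\end{cases}$$

If $m>0$, the measure $f/m$ is a mixture of differences of two unit point masses, each averaged over six rotations. Such a difference has $D=2L(x,z)-L(x,x)-L(z,z)$. By convexity of $D$ and Lemma 5(i), $D(f)\le m^2\max\Gamma(r,s)$, where

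$$\Gamma(r,s)=\frac23\sum_{\phi=15^\circ,45^\circ,75^\circ}\sqrt{(r+s)^2\sin^2\phi+(r-s)^2\cos^2\phi}-\frac{2+\sqrt3}3(r+s).$$

The radii range over $[0.73,1.1]$ if $R\le1.1$, and over $[R-0.27,R]$ otherwise. The function $\Gamma$ is convex and symmetric, and is less than $0.11$ on the relevant part of the diagonal. At the remaining corners,

$$\Gamma(1.1,0.73)<0.180,\qquad\Gamma(1.1,0.83)<0.138,\qquad\Gamma(1.19,0.92)<0.142 .$$

This proves (18). ∎

The second choice accounts for the asymmetric part. Take $\psi$ from Lemma 7 and put $\xi(y,\theta)=\psi(\sqrt{2y},\theta)/b$ on the annulus. Extend $\xi$ to all real $y$, keeping it constant in $y$ on either side of the annulus.

The **deformed disc** $K_y^*$ has boundary $r^2/2=y+\xi(y,\theta)$. At every level, Lemma 7(iv) gives

$$|\xi|\le0.066,\qquad|\partial_\theta\xi|\le0.175,\qquad|\partial_\theta^2\xi|\le0.64. \tag{19}$$

Its polar equation therefore satisfies $r^2+2r'^2-rr''\ge2(y+\xi)-\partial^2_\theta\xi>0$. So $K_y^*$ is strictly convex.

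**Lemma 13** *The deformed discs satisfy*

$$2b\int_{y_0}^{y_1}\mathrm{ch}_y(K_y^*)\,dy\le b\big(I(\nu)-I(H)\big)-D(\nu-\nu^\sharp).$$

*The plain discs $B_s$ satisfy this bound without its last term, even when their values are replaced by the upper bound $2\pi py$.*

**PROOF.** (i) Extend $\nu$ by $1$ to negative $y$, and put $M(t,\theta)=\int_0^t\nu(y,\theta)\,dy$. Define $M_H$ in the same way. Let

$$e(y)=\int\big[M_H(y,\theta)-M(y+\xi(y,\theta),\theta)\big]\,d\theta .$$

By (3), every level has $\mathrm{ch}_y(K_y^*)=e(y)+V_y(K_y^*)-2\pi py$.

For $y<y_0$ we have $e\ge0$, since $M(t,\theta)\le t$ and $\xi$ has mean zero. For $y>y_1$ we have $e\ge0$, since $\nu$ has mass $\pi$. Also $e$ vanishes for large $|y|$. So we may bound its integral over the levels by its integral over a long interval. When $\xi=0$, the latter equals $(I(\nu)-I(H))/2$. This proves the statement about plain discs.

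(ii) Fix $\theta$. The points where $\xi>0$ contribute

$$\int_0^\infty\int_{\{\xi>t\}}\big[\nu(y+t)-\nu(y)\big]\,dy\,dt$$

to $\int[M(y+\xi)-M(y)-\nu\xi]\,dy$. Since $0\le\nu\le1$, each interval of $\{\xi>t\}$ contributes at least $-t$ to the inner integral. The points where $\xi<0$ are treated in the same way.

Each interval of $\{|\xi|>t\}$ has two ends. Counting them by the coarea formula and integrating over $\theta$ bounds the total loss by $W(\psi)/(2b^2)$. By Lemma 7(i), $\iint\nu\xi\,dy\,d\theta=(D_2+D_*)/b$. Hence

$$2b\int_{y_0}^{y_1}e\,dy\le b\big(I(\nu)-I(H)\big)-2(D_2+D_*)+W(\psi)/b .$$

(iii) By Lemma 7 and $s\ge h$, Lemma 11 applies with $\zeta=\eta/b$ and $\sigma=\sqrt{2.058sD_*}/b$. Since $\int_{y_0}^{y_1}s\,dy/(8(y-0.035))<0.04$, it gives

$$\int_{y_0}^{y_1}\big(V_y(K_y^*)-2\pi py\big)dy\le\frac{0.04}{b^2}\left(1.476\sqrt{D_2}+3.84\sqrt{D_*}\right)^2 .$$

Multiply this by $2b$, add $W(\psi)/b$, and use Lemma 7(iii). The total error is at most

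$$\frac2b\left(0.646D_2+0.454\sqrt{D_2D_*}+0.885D_*\right)\le D_2+D_* .$$

The last inequality holds because $b/2=1.05$ and $(1.05-0.646)(1.05-0.885)>0.227^2$. Together with (ii), this proves the lemma. ∎

### 3.4 The Honeycomb Inequality

**Theorem 14** *Let $\Omega$ be a convex polygon with at most six sides. Let $\nu_1,\dots,\nu_N$ be clusters of mass at least $v>0$, with uncovered area $U$. Then*

$$\sum_iE(\nu_i)\ge v^{3/2}\big(\mu|\Omega|-U\big).$$

*In particular, (1) holds. The constant $\mu$ is best possible.*

**PROOF.** By scaling we may take $v=\pi$. Then $E(H)=\mu\pi^{5/2}$. By Lemma 5(iv), the weight $2b+g$ has integral at most $5.26(y_1-y_0)<0.8$. Put

$$\Lambda=\int_{y_0}^{y_1}(1-\lambda)(2b+g)\,dy\in[0,0.8].$$

We first assume that every mass is exactly $\pi$, and prove

$$\sum_i\big(E(\nu_i)-E(H)\big)+0.8\,U\ge\Lambda\big(|\Omega|-\pi N\big). \tag{20}$$

By Lemma 6, we may assume that all clusters are round.

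(i) *Crossings.* Call a cluster **crowded** if another centroid is at distance less than $0.45$ from its own. At each level, give the crowded clusters plain discs and the others deformed discs. We claim that this family is noncrossing.

Only pairs whose centers are at distance $d\ge0.44$ need checking. By (19), the polar radii of the two bodies lie in a common interval of length $0.14$, and $|r'|\le0.2$. The derivative of a support function is the tangential offset of its contact point, which is at most $|r'|$ in absolute value.

So the difference of the two support functions is $d\cos\theta+j(\theta)$, with $|j|\le0.14$ and $|j'|\le0.4$. At any zero, $|d\sin\theta|>0.4$. The derivative there has the sign of $-\sin\theta$, so there are at most two zeros.

If the boundaries had four or more transversal crossings, these would form a convex polygon. At the outer normals of its sides, the difference of support functions would alternate in sign. This is impossible, and the claim follows.

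(ii) *Crowded clusters.* Join crowded clusters whose centroids are closer than $0.45$. Two-color each tree of a spanning forest of this graph, and call its larger color class **followers**. At least half of the crowded clusters are followers. Each follower has a neighbor that is not a follower.

At the levels with $q\le0.69$, omit the discs of the followers. A neighbor's disc covers all but $0.9s$ of the area of an omitted disc. So each omission lowers our upper bound on the right side of (12) by at least

$$\pi ps^2-0.9s\ge\pi h^2(0.69-q).$$

By (3), the saving per follower, integrated with weight $2b$, is at least

$$2b\cdot0.248\,\pi h^2\int_0^{0.69}(0.69-q)\,q\,dq>0.16 .$$

A crowded cluster lacks the last term in Lemma 13, which is at most $0.073$ by Lemma 7. The savings therefore pay for all these missing terms.

(iii) *Summation.* Subtract $(1-\lambda)\pi N$ from both sides of (12). Integrate with weight $2b$ for the bodies just chosen, and with weight $g$ for the discs of Lemma 12. Add the two inequalities.

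The terms involving $I$ cancel. By (8), the remaining contribution of cluster $i$ is

$$E(\nu_i^\sharp)-D(\nu_i-\nu_i^\sharp)-E(H)=E(\nu_i)-E(H).$$

This proves (20).

(iv) *Larger masses.* Let $\nu_i$ have mass $\pi t_i$ with $t_i\ge1$, and put $X=\pi\sum(t_i-1)$. By Theorem 3,

$$E(\nu_i)-E(\nu_i/t_i)\ge E(B)\,t_i^{5/2}(1-t_i^{-2})\ge2E(B)(t_i-1)\ge5\pi(t_i-1).$$

The clusters $\nu_i/t_i$ have uncovered area at most $U+X$. Also $|\Omega|-\pi N\le U+X$. Apply (20) to these clusters, and use $\Lambda\le E(H)/\pi<3.2$. We obtain

$$\sum_iE(\nu_i)\ge5X+\frac{E(H)}\pi|\Omega|-4(U+X)\ge\pi^{3/2}\big(\mu|\Omega|-U\big).$$

Finally, cover $\Omega$ by the cells of a regular honeycomb of cell area $v$ that meet it. As $v\to0$, there are $(1+o(1))|\Omega|/v$ such cells. Each has energy $\mu v^{5/2}$, so $\mu$ cannot be increased. ∎

## 4 Random Uniform Problems

**Theorem 15** *Let $x_1,\dots,x_n$ be independent uniform points in the unit square. If $S\to\infty$ and $S/n\to0$, then*

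$$\frac{\mathrm{OPT}}{S^{3/2}n^{1/2}}\longrightarrow\frac\mu2=0.2563\ldots$$

*in $L^1$, and hence in probability.*

**PROOF.** Fix $0<\varepsilon<1$.

(i) *Lower bound.* Splitting a clique does not increase its cost. So there is an optimal partition whose cliques all have fewer than $2S$ points.

Divide the square into equal squares $Q$ with side between $\frac\varepsilon2\sqrt{S/n}$ and $\varepsilon\sqrt{S/n}$. Let $n_Q$ be the number of points in $Q$. Give each of them the mass $\min(1/n,|Q|/n_Q)$, spread uniformly over $Q$. Each clique $C$ becomes a cluster $\nu_C$. Since $\sum_C|C|^2\le2Sn$,

$$\sum_CE(\nu_C)\le2\,\mathrm{OPT}/n^2+6\varepsilon(S/n)^{3/2}.$$

Let $\delta=\sum_Q\big|n_Q/n-|Q|\big|$. The binomial variance gives $\mathbb E\delta\le2/(\varepsilon\sqrt S)\to0$. The uncovered area is at most $\delta$. The total mass lost, compared with $1/n$ per point, is also at most $\delta$.

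Discard each cluster that has lost more than a fraction $\varepsilon$ of $|C|/n$. The discarded mass is at most $\delta/\varepsilon$. Theorem 14 now gives

$$\frac{2\,\mathrm{OPT}}{S^{3/2}n^{1/2}}\ge(1-\varepsilon)^{3/2}\left(\mu-\delta-\frac\delta\varepsilon\right)-6\varepsilon .$$

(ii) *Upper bound.* Take a regular honeycomb with cell area $v=(1+\varepsilon)S/n$. Form a clique from each cell that lies inside the square and holds between $S$ and $2S-1$ points. The expected cost of these cliques is at most

$$\frac1v\binom n2\mu v^{5/2}\le\frac\mu2(1+\varepsilon)^{3/2}S^{3/2}n^{1/2}.$$

The boundary cells have total area $o(1)$. Together with Chebyshev's inequality, this shows that the expected number of remaining points is $o(n)$. If between $1$ and $S-1$ points remain, dissolve one clique and add its points to them. Let $m$ be the resulting number, so that $\mathbb Em=o(n)$.

Order these points along a space-filling curve that is Hölder continuous with exponent $1/2$. Cut the order into blocks of between $S$ and $2S-1$ points. By Cauchy–Schwarz, the block diameters sum to $O(\sqrt{m/S})$. The blocks therefore cost $O(S^{3/2}m^{1/2})$, which has expectation $o(S^{3/2}n^{1/2})$.

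Let $Y_n=\mathrm{OPT}/(S^{3/2}n^{1/2})\ge0$. Since $\varepsilon$ is arbitrary, (i) gives $\mathbb E(\mu/2-Y_n)_+\to0$, and (ii) gives $\limsup\mathbb EY_n\le\mu/2$. These imply convergence in $L^1$. ∎

## 5 Conclusions and Future Work

We have shown that the regular honeycomb gives the least total pairwise distance per unit area under a minimum area requirement. The bound holds in every convex polygon with at most six sides, with no condition on the shapes of the clusters. It determines the asymptotic value of CPPMIN for uniform points in the square when $S\to\infty$ and $S/n\to0$. In this regime, the hexagonal construction of Section 4 comes arbitrarily close to the optimum.

The results do not determine the constant for a fixed clique size, such as the values $S=4$ and $S=7$ tested in [11]. We have also not treated the skewed distributions that arise in microaggregation, or proved that most cliques of a nearly optimal partition must be nearly hexagonal.
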